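\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\intr}{int}

\title{Exactly When Can Lossy Energy Storage\\ Optimization Models Be Made Convex?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scheduling of one energy storage device with charging and discharging losses. Al Taha and Bitar showed that this problem is convex in the state-of-charge variables if the cost is convex and nondecreasing in the charging power. We replace their sufficient condition with a necessary and sufficient one: an inequality between one-sided marginal costs at the points where the device is idle. It covers nonsmooth and nonseparable costs under arbitrary operating limits. We also prove that, except at the first period, no change of variables that keeps energy limits convex can repair a violation. For separable costs, each violation defines an interval of marginal prices. In terms of these intervals, we determine exactly when a single convex objective still solves the problem for all limits. We further show that $k2^{\omega-1}+2$ convex programs always suffice, where $k$ is the number of intervals and $\omega$ is the largest number that share a point.
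\end{abstract}

\section{Introduction} \label{sec:intro}

Storage is valuable to a grid with much renewable generation largely because it can absorb surplus power. Periods of surplus are also the ones that make it difficult to schedule. When consumption is rewarded, as it is at negative prices, conversion losses become profitable. A model must then explicitly forbid charging and discharging at the same time, and this requirement is not convex.

One response is to omit the requirement and ask when the resulting relaxation is exact \cite{li,garifi,lin}. For linear costs, Prat \textit{et al.} \cite{prat} give sufficient conditions that can be checked in advance and that allow negative prices when the device charges slowly enough. Liu \textit{et al.} \cite{liu} give a necessary and sufficient condition, but it is limited to linear costs and refers to an optimal solution of the relaxation. For quadratic tracking costs, Morales \cite{morales} tightens the relaxation with a single-period convex hull.

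Another response is to optimize over the state of charge. Extending a result of Hashmi \textit{et al.} \cite{hashmi}, Al Taha and Bitar \cite{ab} proved that the feasible set is then a polytope, and that the objective is convex if the original cost is convex and nondecreasing in each charging power. They also observed that this condition is not necessary. Separable convex problems over this polytope can be solved very quickly \cite{vidal,girard}.

When such conditions fail, exact methods include recursions over time \cite{bansal,liang} and mixed-integer programs. The reduced programs of \cite{prat,liu} treat linear costs with one binary variable for each of the $k$ offending periods, which leaves $2^k$ combinations of modes.

\subsection{Main contributions}

Our main result, Thm.~\ref{thm:main}, strengthens \cite[Thm.~3]{ab} to a characterization of convexity. It applies on the feasible set itself and requires neither smoothness nor separability. The cost need only be convex on each orthant.

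We then determine what is possible when the criterion fails. Thm.~\ref{thm:change} shows that other coordinates do not help, provided that they keep bounds on the state of charge convex. For separable costs, a different objective can help. Thm.~\ref{thm:one} identifies exactly the costs that one convex objective can replace under all operating limits. Thm.~\ref{thm:many} solves every separable problem with $k2^{\omega-1}+2$ convex programs, where $\omega\le k$ measures how many offending periods have similar marginal prices.

Two of our tools have well-known origins. Testing convexity on the interfaces of a piecewise function is classical for affine pieces (see, e.g., \cite[Prop.~3.6]{bgh}), and Bauschke \textit{et al.} \cite{blp} give sufficient tests for convex pieces. Lemma~\ref{lem:kink} is a test of this type. Section~\ref{sec:sep} borrows from separable convex minimization over base polytopes, where solutions depend only on the order of the marginal costs and the problem splits across price levels \cite{fujishige,schoot,bach}. What we add is the use of these facts to decouple the nonconvex mode decisions. We prove the versions that we need.

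\subsubsection*{Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:exact} treats general costs, Section~\ref{sec:sep} treats separable costs, and Section~\ref{sec:end} concludes.

\subsubsection*{Notation}
We write $x^+:=\max\{0,x\}$ and $x^-:=\min\{0,x\}$. These operations and the order $\preceq$ act entrywise, and $e_t$ is the $t$-th unit vector. The interior, relative interior, and affine hull of $K$ are $\intr K$, $\ri K$, and $\aff K$. The one-sided directional derivative of $F$ is $F'(v;d)$. The right and left partial derivatives are $\partial_t^\pm F(v):=\pm F'(v;\pm e_t)$, and we drop the index for functions of one variable.

\section{Problem Formulation} \label{sec:model}

We use the model of \cite{ab}. The charging power $u_t$ and the state of charge $x_t$ satisfy
\begin{align} \label{eq:dyn}
 x_{t+1}=\lambda x_t+\Delta v_t,\qquad v_t:=\eta^c u_t^+ + u_t^-/\eta^d,
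\end{align}
for $t=0,\dots,T-1$. Here $x_0$ and $\Delta>0$ are given, and $\lambda,\eta^c,\eta^d\in(0,1]$. The round-trip efficiency is $\eta:=\eta^c\eta^d$. Let $\phi$ map the power profile $u=(u_0,\dots,u_{T-1})$ to the energy profile $x=(x_1,\dots,x_T)$. For nonnegative limits $\underline u,\overline u,\underline x,\overline x$, we consider
\begin{align} \label{eq:opt}
\begin{aligned}
 \text{minimize}\quad & c(u)\\
 \text{subject to}\quad & -\underline u\preceq u\preceq\overline u,\quad
 \underline x\preceq\phi(u)\preceq\overline x,
\end{aligned}
\end{align}
which we assume to be feasible.

By \eqref{eq:dyn}, $x=Av+b$ for an invertible matrix $A$ and a vector $b$, while $u=g(v):=v^+/\eta^c+\eta^d v^-$. Thus $\phi$ is a homeomorphism, and \eqref{eq:opt} amounts to minimizing $c\circ\phi^{-1}$ over the polytope
\begin{align*}
 \Xset:=\{x\in[\underline x,\overline x] \mid -\underline u/\eta^d\preceq A^{-1}(x-b)\preceq\eta^c\overline u\},
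\end{align*}
as shown in \cite[Thms.~1 and 2]{ab}. The result that we improve, \cite[Thm.~3]{ab}, states that $c\circ\phi^{-1}$ is convex on $\Rset^T$ if $c$ is convex and is nondecreasing in each $u_t$ on $[0,\infty)$, for all values of the other variables.

\emph{Throughout, we assume only that $c:\Rset^T\to\Rset$ is locally Lipschitz and convex on each closed orthant.} Every convex function qualifies. The function $h:=c\circ g$ has the same two properties, because $g$ maps each closed orthant linearly onto itself. Any sufficiently short segment leaving a given point lies in a closed orthant, so $c$ and $h$ have finite one-sided directional derivatives everywhere.

\section{Exact Conditions for Convexity} \label{sec:exact}

In this section, we locate every failure of convexity at a profile with an idle period. Since $c\circ\phi^{-1}$ and $h$ differ by an affine bijection, it is enough to study $h$. Define the \emph{slope jump} of $h$ at $v$ along $d$ by
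\begin{align*}
 j(v;d):=h'(v;d)+h'(v;-d).
\end{align*}
Call period $t$ \emph{two-sided} on a set $K$ if $v_t$ takes both positive and negative values on $K$.

\begin{lem} \label{lem:kink} \rm
Let $K\subseteq\Rset^T$ be a convex set on which $h$ is not convex, and let $L$ be the subspace parallel to $\aff K$. There exist a two-sided period $t$, a point $v\in\ri K$ with $v_t=0$, and $\nu<0$ such that
\begin{align} \label{eq:jump}
 j(v;d)=\nu\,|d_t|\quad\text{for all } d\in L.
\end{align}
If $\intr K\neq\emptyset$, we can also ensure that $v_s\ne0$ for all $s\ne t$.
\end{lem}

\begin{proof}
For two-sided $t$, the set $H_t:=\{v\in\aff K\mid v_t=0\}$ is a hyperplane of $\aff K$. Call $v\in H_t\cap\ri K$ \emph{regular} if it lies on no hyperplane $H_s\neq H_t$ and the restriction of $h$ to $H_t$ is differentiable at $v$. By Rademacher's theorem, the remaining points of $H_t\cap\ri K$ form a null subset $Z_t$ of $H_t$. (If $\dim K=1$, then $H_t$ is a point and $Z_t$ is empty.)

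We first show that \eqref{eq:jump} holds at each regular $v\in H_t$, for some real $\nu$. On a neighborhood of $v$ in $K$, every coordinate either keeps one weak sign or is a fixed multiple of coordinate $t$. Each of the two closed halves into which $H_t$ cuts this neighborhood therefore lies in a closed orthant. Hence $h'(v;\cdot)$ is subadditive on each half-space $\{d\in L\mid \pm d_t\ge0\}$. It is linear on their common boundary $L_0$, by regularity. For $d\in L$ and $z\in L_0$, we obtain
\begin{align*}
 h'(v;d+z)&\le h'(v;d)+h'(v;z)\\
 &\le h'(v;d+z)+h'(v;-z)+h'(v;z)\\
 &=h'(v;d+z).
\end{align*}
Equality holds throughout, so $j(v;d+z)=j(v;d)$. Thus $j(v;d)$ depends only on $d_t$. It is also even and positively homogeneous in $d$, which gives \eqref{eq:jump}.

Suppose that $\nu\ge0$ at every regular point. Fix $y\in\ri K$ outside all the $H_t$. The lines joining $y$ to points of $Z_t$ cover a null subset of $\aff K$, since their union is a smooth image of the null set $Z_t\times\Rset$. So, for almost every $y'\in\ri K$, the segment $[y,y']$ meets the hyperplanes in finitely many points, all regular. These points cut the segment into pieces that lie in closed orthants. The function $h$ is convex on each piece and its slope jumps are nonnegative, so it is convex on $[y,y']$. Such pairs $(y,y')$ are dense in $K\times K$. By continuity $h$ is convex on $K$, a contradiction.

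Hence $\nu<0$ at some regular point. If $\intr K\ne\emptyset$, then the $H_t$ are distinct, and only two-sided coordinates can vanish on $\intr K$. A regular point then has exactly one zero entry.
\end{proof}

We can now state the main result. The cases of most interest are $\Yset=\Xset$ and $\Yset=\Rset^T$. Part (b) accommodates equality constraints, such as a prescribed final state of charge.

\begin{thm} \label{thm:main} \rm
Let $\Yset\subseteq\Rset^T$ be a nonempty convex set.

(a) If $\intr\Yset\ne\emptyset$, then $c\circ\phi^{-1}$ is convex on $\Yset$ if and only if
\begin{align} \label{eq:idle}
 \partial_t^+c(u)\ \ge\ \eta\,\partial_t^-c(u)
\end{align}
for all $t$ and all $u$ such that $u_t=0$ and $\phi(u)\in\intr\Yset$.

(b) In general, let $K:=A^{-1}(\Yset-b)$. For each period $t$ that is two-sided on $K$, fix any one vector $d^t$ parallel to $\aff K$ with $d^t_t=1$. Then $c\circ\phi^{-1}$ is convex on $\Yset$ if and only if $j(v;d^t)\ge0$ for all such $t$ and all $v\in\ri K$ with $v_t=0$.
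\end{thm}

\begin{proof}
If $h$ is convex on $K$, then its slope jumps along lines in $\aff K$ are nonnegative at all points of $\ri K$. If it is not, Lemma~\ref{lem:kink} provides $t$ and $v$ with $j(v;d^t)=\nu<0$. This proves (b).

For (a), take $d^t=e_t$, and note that a coordinate that vanishes somewhere on $\intr K$ is two-sided. If $v_t=0$, $u=g(v)$, and $\eps>0$, then $g(v+\eps e_t)=u+(\eps/\eta^c)e_t$ and $g(v-\eps e_t)=u-\eps\eta^de_t$. Therefore
\begin{align*}
 \eta^c\, j(v;e_t)=\partial_t^+c(u)-\eta\,\partial_t^-c(u),
\end{align*}
and (a) follows from (b).
\end{proof}

Under the hypotheses of \cite[Thm.~3]{ab}, we have $\partial_t^+c\ge0$ and $\partial_t^+c\ge\partial_t^-c$ whenever $u_t=0$. Then $\partial_t^+c\ge\eta\,\partial_t^+c\ge\eta\,\partial_t^-c$, so that theorem is a special case of Thm.~\ref{thm:main}.

\subsection{Other changes of variables}

Thm.~\ref{thm:main} concerns one system of coordinates, and one might hope that another would succeed where it fails. We consider all systems in which bounds on the state of charge remain convex constraints.

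\begin{defn} \rm
A \emph{convexifying map} is a homeomorphism $\psi$ from $\Xset$ onto a subset of a Euclidean space such that $\psi(\Xset\cap\mathcal R)$ is convex for every closed box $\mathcal R$ (possibly degenerate), and $c\circ\phi^{-1}\circ\psi^{-1}$ is convex on $\psi(\Xset)$.
\end{defn}

The map need not be smooth, and it may depend on all of the problem data. Nonaffine maps can meet the requirement on boxes. For example, if $\lambda=1$, then $x\mapsto(\exp x_1,\dots,\exp x_T)$ sends every $\Xset\cap\mathcal R$ to a polytope.

\begin{thm} \label{thm:change} \rm
Suppose that $\intr\Xset\ne\emptyset$. If a convexifying map exists, then $c\circ\phi^{-1}$ is already convex on each of the sets
\begin{align*}
 \Xset^{\pm}:=\{x\in\Xset\mid \pm(x_1-\lambda x_0)\ge0\}.
\end{align*}
In particular, if $\Xset$ equals $\Xset^+$ or $\Xset^-$ (for instance, if $x_0=0$), then a convexifying map exists if and only if the condition of Thm.~\ref{thm:main}(a) holds for $\Yset=\Xset$.
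\end{thm}

\begin{proof}
Let $\psi$ be a convexifying map, and suppose that convexity fails on one of the two sets. We may assume that this set has nonempty interior, since otherwise the other set is all of $\Xset$ and can be used instead. Period $0$ is not two-sided there. Lemma~\ref{lem:kink} thus gives a period $t\ge1$ and a profile in $\intr\Xset$ at which $v_t$ is the only zero entry of $v$ and \eqref{eq:jump} holds with $\nu<0$.

Freeze all entries of this energy profile except $x_t$ and $x_{t+1}$. Put $p:=\lambda x_t$ and $q:=x_{t+1}$, so that $v_t=(q-p)/\Delta$ and the given profile is a point $(p_0,p_0)$. Write $G(p,q)$ and $\Psi(p,q)$ for the values of $c\circ\phi^{-1}$ and $\psi$. Choose a compact interval $I$ centered at $p_0$, so small that $I^2$ represents profiles in $\Xset$ with $v_s\ne0$ for all $s\ne t$. Then $G(p,\cdot)$ is convex on each side of $p$, and so
\begin{align*}
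 \Gamma(p,\eps):=\frac{G(p,p+\eps)+G(p,p-\eps)-2G(p,p)}{\eps}
\end{align*}
is nondecreasing in $\eps>0$. By \eqref{eq:jump}, $\Gamma(p_0,\eps_0)<0$ for some $\eps_0>0$. Since $\Gamma(\cdot,\eps_0)$ is continuous,
\begin{align} \label{eq:neg}
 \lim_{\eps\downarrow0}\Gamma(p,\eps)<0\quad\text{for all $p$ near $p_0$.}
\end{align}

We next find such a $p$ for which $\Psi(p,\cdot)$ is differentiable at $p$. The set $C:=\Psi(I^2)$ is convex and homeomorphic to a square. By invariance of domain, $\aff C$ is a plane and $\Psi$ maps the open square into $\ri C$. Each horizontal or vertical segment of $I^2$ has a convex image homeomorphic to an interval, and this image is therefore a line segment.

Let $m_q:=\Psi(I\times\{q\})$, and choose affine coordinates $(X,Y)$ on $\aff C$ in which $m_{p_0}=[-2,2]\times\{0\}$. The endpoints of $m_q$ vary continuously. For $q$ near $p_0$, the segment $m_q$ thus crosses the lines $X=\pm1$ at heights $Y_\pm(q)$ that are continuous in $q$. The segments $m_q$ are pairwise disjoint, so $Y_+$ and $Y_-$ are injective, and hence monotone. By Lebesgue's theorem on monotone functions, we can fix $p$ near $p_0$ at which both are differentiable.

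The segments $\Psi(\{p\}\times I)$ and $m_p$ meet only at $w:=\Psi(p,p)$, which is an endpoint of neither. They are therefore not parallel. For $q$ near $p$, the point $\Psi(p,q)$ is the intersection of the fixed line containing $\Psi(\{p\}\times I)$ with the line through $(-1,Y_-(q))$ and $(1,Y_+(q))$. By Cramer's rule, $\Psi(p,\cdot)$ has a derivative $z$ at $q=p$.

Finally, $F:=c\circ\phi^{-1}\circ\psi^{-1}$ is convex on $C$, so its restriction to $C$ is Lipschitz near $w\in\ri C$. It follows that
\begin{align*}
 \Gamma(p,\eps)=\frac{F(w+\eps z)+F(w-\eps z)-2F(w)}{\eps}+o(1).
\end{align*}
The fraction is nonnegative, which contradicts \eqref{eq:neg}. The last assertion follows from Thm.~\ref{thm:main}, because the identity is a convexifying map when $c\circ\phi^{-1}$ is convex on $\Xset$.
\end{proof}

The exception for the first period cannot be removed. If $T=1$, then $\psi=\phi^{-1}$ is a convexifying map for every convex cost. The exception gains little, however, since one can minimize over $\Xset^+$ and $\Xset^-$ separately.

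\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\hline\hline
\textbf{Application} & \textbf{Cost before adding $\gamma\|u\|_1$} & \textbf{Hypotheses of \cite[Thm.~3]{ab}} & \textbf{Necessary and sufficient}\\ \hline
(a) Peak shaving & $\max_t|u_t+\ell_t|$ & $\ell\succeq0$ or $\gamma\ge1$ & $\ell\succeq0$ or $\gamma\ge\kappa$\\ \hline
(b) Load balancing & $\sum_t(u_t+\ell_t)^2$ & $\gamma\ge-2\ell_t,\ \forall t$ & $\gamma\ge-2\kappa\ell_t,\ \forall t$\\ \hline
(c) Power regulation & $\sum_t|u_t-r_t|$ & $r\preceq0$ or $\gamma\ge1$ & $r\preceq0$ or $\gamma\ge\kappa$\\ \hline
(d) Energy arbitrage & $\sum_t p_t^{\rm buy}u_t^++p_t^{\rm sell}u_t^-$ & $p_t^{\rm buy}+\gamma\ge(p_t^{\rm sell}-\gamma)^+,\ \forall t$ & $p_t^{\rm buy}+\gamma\ge\eta(p_t^{\rm sell}-\gamma),\ \forall t$\\ \hline
(e) Power smoothing & $\sum_{t\ge1}|(s_t-u_t)-(s_{t-1}-u_{t-1})|$ & $\gamma\ge2$ & $\gamma\ge2\kappa$\\
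\hline\hline
\end{tabular}
\caption{Conditions for convexity on $\Rset^T$ in the five applications of \cite{ab}, with an added wear cost $\gamma\|u\|_1$. Here $\gamma\ge0$, $T\ge3$, $\eta<1$, and $\kappa=(1-\eta)/(1+\eta)$.}
\label{tab:ex}
\end{table*}

\subsection{Discussion}

Assume here that $\eta<1$. If $c$ is convex and differentiable, then \eqref{eq:idle} reads $\partial_tc(u)\ge0$. For such costs, the condition of \cite{ab} turns out to be necessary for convexity on $\Rset^T$, although it is not necessary on $\Xset$. For example, let $c(u)=\frac12u^\top Qu+q^\top u$ with $Q$ positive semidefinite. The condition of \cite{ab} forces $Q$ to be diagonal, whereas \eqref{eq:idle} only asks that $(Qu+q)_t\ge0$ at feasible profiles with $u_t=0$.

Thm.~\ref{thm:main} also gives the exact price of wear that makes a model convex. At $u_t=0$, adding $\gamma\|u\|_1$ to $c$ raises $\partial_t^+c$ by $\gamma$ and lowers $\partial_t^-c$ by $\gamma$. The reformulated objective is therefore convex if and only if
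\begin{align} \label{eq:wear}
 (1+\eta)\gamma\ \ge\ \eta\,\partial_t^-c(u)-\partial_t^+c(u)
\end{align}
for all $t$ and $u$ as in Thm.~\ref{thm:main}(a).

Table~\ref{tab:ex} evaluates this condition, with $\kappa:=(1-\eta)/(1+\eta)$. Rows (b) and (d) follow by substitution; sufficiency in row (d) was already noted in \cite{ab}. In the other rows, $c$ is convex and $\partial_t^+c\ge-M$, with $M=1$ in (a) and (c) and $M=2$ in (e). The right side of \eqref{eq:wear} is then at most $(1-\eta)M$. This bound is attained in (a) if $\ell_t<0$ and $u_i=-\ell_i$ for $i\ne t$, in (c) if $r_t>0$, and in (e) if $u_{t-1}$ and $u_{t+1}$ are large. The cases $\ell\succeq0$ and $r\preceq0$ are covered by \cite{ab}. For $\eta=0.9$, the exact threshold $\kappa M$ is $19$ times smaller than the threshold $M$ supplied by \cite{ab}, at which $u=0$ already minimizes the total cost.

For separable costs, \eqref{eq:idle} consists of at most $T$ scalar comparisons. For general convex piecewise linear costs, deciding convexity is coNP-hard. To see this, take a loopless digraph with vertices $1,\dots,T-1$ and arc set $E$, take an integer $N$, and let
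\begin{align*}
 c(u)=\sum_{(i,l)\in E}(u_0+u_i-u_l)^+ + |E|\sum_{i\ge1}u_i-Nu_0 .
\end{align*}
This cost is convex and nondecreasing in $u_1,\dots,u_{T-1}$, so only period $0$ can violate \eqref{eq:idle}. At $u_0=0$, we have $\partial_0^+c=|\{(i,l)\in E\mid u_i\ge u_l\}|-N$, and this equals $\partial_0^-c$ when $u_1,\dots,u_{T-1}$ are distinct. Breaking ties does not increase the count. Hence $c\circ\phi^{-1}$ is nonconvex on $\Rset^T$ exactly when some ordering of the vertices has fewer than $N$ backward arcs. This is the NP-complete feedback arc set problem \cite{karp}.

\section{Convex Surrogates} \label{sec:sep}

In this section, we solve problems that violate \eqref{eq:idle} by changing their objective. We assume that the cost is separable, $c(u)=\sum_{t=0}^{T-1}c_t(u_t)$.

A standard rescaling removes the leakage. Let $y_t:=\lambda^{-t}v_t$ for $t<T$, and add a slack variable $y_T:=-\sum_{t<T}y_t$. Since $x_{t+1}=\lambda^{t+1}x_0+\Delta\lambda^t(y_0+\dots+y_t)$, the feasible set becomes a polytope $\Pset\subset\Rset^{T+1}$. It is defined by $\sum_ty_t=0$ and by bounds on $y_t$ and on $y_0+\dots+y_t$ for $t<T$. The objective becomes $f(y):=\sum_{t=0}^Tf_t(y_t)$, where $f_T:=0$ and $f_t(a):=c_t(g(\lambda^ta))$ for $t<T$, with $g$ applied to a scalar. Each $f_t$ is convex on both half-lines. For $t<T$, its right and left slopes at zero are
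\begin{align*}
 \alpha_t:=\lambda^t\,\partial^+c_t(0)/\eta^c,\qquad
 \beta_t:=\lambda^t\eta^d\,\partial^-c_t(0).
\end{align*}

\begin{defn} \rm
Let $B:=\{t<T\mid\alpha_t<\beta_t\}$ be the set of periods that violate \eqref{eq:idle}, and let $k:=|B|$. The \emph{gap} of $t\in B$ is the open interval $J_t:=(\alpha_t,\beta_t)$. The \emph{overlap} $\omega$ is the largest number of gaps with a common point. The gaps are \emph{isolated} if $\omega\le1$ and, for all $t\in B$ and $s\in\{0,\dots,T\}\setminus\{t\}$, the derivative of $f_s$ (where it exists) takes no value in $J_t$.
\end{defn}

Given numbers $\theta_t\in[\alpha_t,\beta_t]$ for $t\in B$, we clip the slopes of $f_t$ at $\theta_t$. That is, we define $F_t(a):=f_t(0)+\int_0^aF_t'$, where
\begin{align} \label{eq:clip}
 F_t'(a):=\begin{cases}\min\{f_t'(a),\theta_t\}, & a<0,\\ \max\{f_t'(a),\theta_t\}, & a>0,\end{cases}
\end{align}
almost everywhere. For $t\notin B$, we let $F_t:=f_t$. Each $F_t$ is convex, because its derivative is nondecreasing. Clipping alters only slopes that lie in $[\alpha_t,\beta_t]$, and it replaces them by $\theta_t$. We obtain the convex program
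\begin{align} \label{eq:sur}
 \text{minimize}\ \ \sum_{t=0}^TF_t(y_t)\quad\text{subject to}\ \ y\in\Pset,
\end{align}
whose objective is piecewise linear or piecewise quadratic whenever $c$ is. The next lemma is the usual exchange property of its solutions \cite{fujishige}.

\begin{lem} \label{lem:ex} \rm
Let $y^*$ solve \eqref{eq:sur}, and let $z\in\Pset$. Then $z-y^*=\sum_{t,s}\eps_{ts}(e_t-e_s)$ for weights $\eps_{ts}\ge0$ such that $\eps_{ts}>0$ implies
\begin{align*}
 z_t>y_t^*,\quad z_s<y_s^*,\quad \partial^+F_t(y_t^*)\ge\partial^-F_s(y_s^*).
\end{align*}
\end{lem}

\begin{proof}
Put $d:=z-y^*$, $P_t:=\sum_{i\le t}d_i^+$, and $N_t:=-\sum_{i\le t}d_i^-$, with $P_{-1}=N_{-1}=0$. Let $\eps_{ts}$ be the length of $[P_{t-1},P_t]\cap[N_{s-1},N_s]$. Since $P_T=N_T$, we have $\sum_s\eps_{ts}=d_t^+$ and $\sum_t\eps_{ts}=-d_s^-$. This gives the decomposition.

If $\eps_{ts}>0$, then $d_t>0>d_s$, $P_t>N_{s-1}$, and $N_s>P_{t-1}$. The partial sum $d_0+\dots+d_i=P_i-N_i$ is therefore positive for $t\le i<s$ and negative for $s\le i<t$. So every entry or partial sum of $y^*$ that changes along $e_t-e_s$ moves toward its value at $z$. This direction is thus feasible at $y^*$, and optimality gives the inequality between the slopes.
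\end{proof}

In the following theorem, $c$, $\eta^c$, $\eta^d$, $\lambda$, and $\Delta$ are fixed. An \emph{instance} is any choice of $x_0$ and of the limits for which \eqref{eq:opt} is feasible.

\begin{thm} \label{thm:one} \rm
For a separable cost, the following are equivalent.

(i) The gaps are isolated.

(ii) There is a convex function $F:\Rset^{T+1}\to\Rset$ such that, in every instance, each minimizer of $F$ over $\Pset$ minimizes $f$ over $\Pset$.

(iii) In every instance, the optimal set of \eqref{eq:opt} is connected.

\noindent When (i) holds, one can take for $F$ the objective of \eqref{eq:sur}, with any $\theta_t\in J_t$.
\end{thm}

\begin{proof}
Assume (i) and fix $\theta_t\in J_t$. We first show that clipping preserves strict inequalities between periods. Let $\sigma_t<\sigma_s$ be derivative values of $f_t$ and $f_s$, where $t\ne s$. If only $\sigma_t$ is altered, then $\sigma_s>\alpha_t$ and $\sigma_s\notin J_t$, so $\theta_t<\beta_t\le\sigma_s$. If only $\sigma_s$ is altered, then $\sigma_t<\beta_s$ and $\sigma_t\notin J_s$, so $\sigma_t\le\alpha_s<\theta_s$. If both are altered, then $\alpha_t<\beta_s$, and disjointness gives $\theta_t<\beta_t\le\alpha_s<\theta_s$.

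Now let $y^*$ solve \eqref{eq:sur}, let $z\in\Pset$, and put $y(\tau):=y^*+\tau(z-y^*)$. If $\eps_{ts}>0$ in Lemma~\ref{lem:ex}, then for almost every $\tau\in(0,1)$,
\begin{align*}
 F_t'(y_t(\tau))\ge\partial^+F_t(y_t^*)\ge\partial^-F_s(y_s^*)\ge F_s'(y_s(\tau)).
\end{align*}
By the preceding paragraph, $f_t'(y_t(\tau))\ge f_s'(y_s(\tau))$ as well. Hence, almost everywhere,
\begin{align*}
 \frac{d}{d\tau}f(y(\tau))=\sum_{t,s}\eps_{ts}\big[f_t'(y_t(\tau))-f_s'(y_s(\tau))\big]\ge0 .
\end{align*}
The locally Lipschitz function $f$ is thus nondecreasing along every feasible segment leaving $y^*$. So $y^*$ minimizes $f$, and the set of minimizers is star-shaped about $y^*$. Since $u$ is a continuous function of $y$, both (ii) and (iii) follow.

Conversely, suppose that (i) fails. There are then $t\in B$, $s\ne t$, and $a\in\Rset$ such that $\rho(\tau):=f_t(\tau)+f_s(a-\tau)$ satisfies
\begin{align*}
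 \partial^+\rho(0)&=\alpha_t-\partial^-f_s(a)<0,\\
 \partial^-\rho(0)&=\beta_t-\partial^+f_s(a)>0.
\end{align*}
Indeed, take $a=0$ if two gaps $J_t$ and $J_s$ meet, and otherwise take $a$ with $f_s'(a)\in J_t$. Near zero, $\rho$ is strictly increasing on the left and strictly decreasing on the right.

For any $\tau_1\le0\le\tau_2$, construct an instance as follows. Choose the power limits of period $t$ so that $y_t\in[\tau_1,\tau_2]$, and set those of all periods other than $t$ and $s$ to zero. If $s<T$, fix $x_T$ so that $y_t+y_s=a$. Take $x_0$ large and let all remaining limits be slack. Then $\Pset$ is the part of a fixed line on which $\tau=y_t$ lies in $[\tau_1,\tau_2]$, and $f$ equals $\rho(\tau)$ plus a constant on this line.

Pick small $\tau_1<0<\tau_2$ with $\rho(\tau_1)=\rho(\tau_2)$. This instance has exactly two optimal profiles, so (iii) fails. The instances built from $[\tau_1,0]$ and $[0,\tau_2]$ have the unique minimizers $\tau_1$ and $\tau_2$. A function $F$ as in (ii) would be strictly smaller at both $\tau_1$ and $\tau_2$ than at $0$, contrary to convexity.
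\end{proof}

The optimal set of a convex program is connected. If the gaps are not isolated, there is consequently an instance for which no convex program, in any number of variables, has an optimal set that maps continuously onto that of \eqref{eq:opt}. We now bound the number of convex programs that suffice in general.

\begin{thm} \label{thm:many} \rm
For every separable cost and every instance, an optimal solution of \eqref{eq:opt} can be found by solving at most $k2^{\omega-1}+2$ programs of the form \eqref{eq:sur} and one shortest path problem in an acyclic graph with $O(k2^\omega)$ arcs.
\end{thm}

\begin{proof}
For $S\subseteq B$, let $V(S)$ be the optimal value of \eqref{eq:sur} with $\theta_t=\beta_t$ for $t\in S$ and $\theta_t=\alpha_t$ for $t\in B\setminus S$. By \eqref{eq:clip}, $F_t\ge f_t$. Equality holds on $(-\infty,0]$ if $\theta_t=\beta_t$, and on $[0,\infty)$ if $\theta_t=\alpha_t$. Thus $f$ is the pointwise minimum of these $2^k$ objectives. It suffices to find a set $S$ that minimizes $V$ and then to solve its program.

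\emph{Step 1: Splitting $V$ across price levels.} Choose $R>0$ with $\Pset\subseteq[-R,R]^{T+1}$. Choose $M$ larger than the Lipschitz constants on $[-R,R]$ of all the $F_t$, for all $S$. Fix $S$. For $\mu\in\Rset$, let $\zeta_t(\mu)$ be $-R$ plus the measure of $\{a\in[-R,R]\mid F_t'(a)<\mu\}$. By convexity, for $a\in[-R,R]$,
\begin{align} \label{eq:thr}
\begin{aligned}
 a<\zeta_t(\mu)&\ \Longrightarrow\ \partial^+F_t(a)<\mu,\\
 a>\zeta_t(\mu)&\ \Longrightarrow\ \partial^-F_t(a)\ge\mu.
\end{aligned}
\end{align}
It follows that $F_t'(a)=\frac12\int_{-M}^M\operatorname{sign}(a-\zeta_t(\mu))\,d\mu$ for almost every $a\in[-R,R]$. We integrate from $0$ to $y_t$, apply Fubini's theorem, and sum over $t$. For $y\in\Pset$, this gives
\begin{align*}
 \sum_tF_t(y_t)=f(0)+\frac12\int_{-M}^M\!\big(\|y-\zeta(\mu)\|_1-\|\zeta(\mu)\|_1\big)\,d\mu .
\end{align*}

We claim that a solution $y^*$ of \eqref{eq:sur} minimizes the integrand over $\Pset$ for every $\mu$. Let $z\in\Pset$. By Lemma~\ref{lem:ex}, the derivative of $\|\cdot-\zeta(\mu)\|_1$ at $y^*$ along $z-y^*$ is $\sum_{t,s}\eps_{ts}(\xi_t+\chi_s)$. Here $\xi_t=-1$ if $y_t^*<\zeta_t(\mu)$, $\chi_s=-1$ if $y_s^*>\zeta_s(\mu)$, and each equals $1$ otherwise. By \eqref{eq:thr}, a negative term would give $\partial^+F_t(y_t^*)<\mu\le\partial^-F_s(y_s^*)$, which the lemma excludes. The derivative is therefore nonnegative, and the claim follows from the convexity of the norm. Consequently,
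\begin{align*}
 V(S)&=f(0)+\frac12\int_{-M}^MW_\mu(S)\,d\mu,\\
 W_\mu(S)&:=\min_{y\in\Pset}\|y-\zeta(\mu)\|_1-\|\zeta(\mu)\|_1 .
\end{align*}

By \eqref{eq:clip}, $\zeta_t(\mu)$ depends on $\theta_t$ only through whether $\theta_t<\mu$. The choices $\alpha_t$ and $\beta_t$ agree on this unless $\mu\in(\alpha_t,\beta_t]$. With $B_\mu:=\{t\in B\mid\mu\in J_t\}$, we conclude that
\begin{align} \label{eq:local}
 W_\mu(S)=W_\mu(S\cap B_\mu)
\end{align}
for all $S$ and all but finitely many $\mu$.

\emph{Step 2: Recovering $V$ from few values.} List $B$ as $t_1,\dots,t_k$ in nondecreasing order of $\alpha_t$. Let $D_0:=\emptyset$ and
\begin{align*}
 D_i:=\{t_l\mid l\le i,\ \beta_{t_l}>\alpha_{t_i}\},\qquad E_i:=D_i\setminus\{t_i\}.
\end{align*}
The gaps of all periods in $D_i$ contain the points just to the right of $\alpha_{t_i}$, so $|D_i|\le\omega$. The ordering also gives $E_i\subseteq D_{i-1}$. Writing $S_i:=S\cap\{t_1,\dots,t_i\}$, we claim that, for almost every $\mu$,
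\begin{align*}
 W_\mu(S_i)-W_\mu(S_{i-1})=W_\mu(S\cap D_i)-W_\mu(S\cap E_i).
\end{align*}
If $\mu\notin J_{t_i}$, both sides vanish by \eqref{eq:local}. If $\mu\in J_{t_i}$, then $B_\mu\cap\{t_1,\dots,t_i\}\subseteq D_i$, and \eqref{eq:local} shows that the two sides agree term by term. Integrating and summing over $i$ yields
\begin{align} \label{eq:chain}
 V(S)=V(\emptyset)+\sum_{i=1}^k\big[V(S\cap D_i)-V(S\cap E_i)\big].
\end{align}
A nonempty subset of $D_i$ whose last listed element is $t_l$ is a subset of $D_l$ that contains $t_l$. As $S$ varies, the right side of \eqref{eq:chain} therefore involves at most $1+k2^{\omega-1}$ distinct sets. We evaluate $V$ on each of them by solving one program.

\emph{Step 3: Minimizing $V$.} Form a layered graph whose nodes in layer $i=0,\dots,k$ are the subsets of $D_i$. Join $U\subseteq D_{i-1}$ to $U'\subseteq D_i$ if $U\cap E_i=U'\cap E_i$, and give this arc the length $V(U')-V(U'\cap E_i)$. Each node in layer $i-1$ has two outgoing arcs, according to whether $t_i\in U'$. The paths from layer $0$ to layer $k$ are exactly the sequences $(S\cap D_i)_{i=0}^k$ with $S\subseteq B$. By \eqref{eq:chain}, such a path has length $V(S)-V(\emptyset)$. A shortest path gives an optimal $S$, and one more program gives an optimal profile.
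\end{proof}

\subsection{Discussion}

Consider arbitrage at a single price, $c_t(u_t)=p_tu_t$, with $\eta<1$ and $\lambda=1$. The gaps are the intervals $(p_t/\eta^c,\eta^dp_t)$ with $p_t<0$. They are isolated exactly when, for any two periods with negative prices, the smaller magnitude is at most $\eta$ times the larger. One linear program then solves \eqref{eq:opt}, although \eqref{eq:idle} fails at every negative price. In contrast to \cite{prat}, no assumption on the limits is needed.

For load balancing with $\eta<1$ and $T\ge2$, the derivative of each $f_s$ with $s<T$ takes every negative value. A single negative load therefore rules out one surrogate for all limits. Still, $k+2$ convex programs suffice if the gaps are disjoint. More generally, the number of programs is polynomial in $T$ whenever $\omega=O(\log T)$, even if every period violates \eqref{eq:idle}.

Some restriction on $\omega$ is needed for tractability, as a standard reduction shows (cf.\ \cite{bansal}). Given positive integers $n_t$, take $\lambda=\Delta=1$, $\eta<1$, and $p_t=-1$. Impose $|v_t|\le n_t$ and $x_T=x_0$, and leave the other energy limits slack. On the feasible set, the cost equals $-\frac12(1/\eta^c-\eta^d)\|v\|_1$. The value $\|v\|_1=\sum_tn_t$ is attainable exactly when the $n_t$ can be split into two groups of equal sum, which is NP-complete to decide \cite{karp}. These instances have $\omega=T$.

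\section{Conclusion} \label{sec:end}

Convexity of the state-of-charge formulation of a lossy storage problem is decided by one inequality at idle periods. After the first period, no change of variables that keeps energy limits convex can remove a violation. For separable costs, the price intervals created by the violations determine whether one convex surrogate works for all limits, and their overlap bounds the number of convex programs needed otherwise. We do not know whether a comparable bound holds for useful classes of nonseparable costs.

\end{document}
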